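\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\mainmatter

\title{Nonlinear Blind Separation of Interacting Subsystems: A Sharp Dimension Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonlinear Blind Separation of Interacting Subsystems}
\institute{}
\maketitle

\begin{abstract}
Suppose that a time series $x(t)$ is an unknown nonlinear mixture of the states of several subsystems. Levin showed how to construct a finite list of mappings containing an unmixing function, provided that the subsystems are statistically independent and their fourth-order velocity correlations are nondegenerate. This paper removes both requirements for generic systems. The subsystems may interact, their states may be dependent, and their velocities may be Gaussian. Their velocities need only be uncorrelated at each point of state space. If their dimensions satisfy $\sum_{a<b}N_aN_b>\sum_aN_a$, then the local second-order velocity correlations generically determine the number of subsystems, their dimensions, and an essentially unique unmixing function. The inequality is sharp. It excludes exactly the dimensions $(1,n)$, $(2,2)$ and $(1,1,1)$, and in those cases every analytic correlation field has a continuum of inequivalent local separations. For six or more one-dimensional sources, two derivatives of the correlations suffice.
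\end{abstract}

\section{Introduction}

The parts of a physical or biological system usually influence one another, and each sensor usually responds to several parts at once. Blind source separation (BSS) tries to recover the parts from the sensor readings alone. Most theories of nonlinear BSS define the parts by their statistical independence, which rules out interaction. This paper asks when interacting parts can still be recovered.

Let the measurements $x(t)$ range over a connected open subset of $\R^N$. We look for a coordinate system $s=f(x)$ whose components fall into groups $s_{(1)},\dots,s_{(k)}$, one for each subsystem. The list of group sizes, $(N_1,\dots,N_k)$, is called the \emph{type}. In \cite{Levin17}, Levin requires the joint density of states and velocities to factorize:
\begin{equation}\label{indep}
\rho_S(s,\dot s)=\prod_a\rho_{Sa}(s_{(a)},\dot s_{(a)}).
\end{equation}
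He whitens the velocity distribution at each point, obtaining a centered vector $z$, and diagonalizes $D(x)=\langle |z|^2zz^T\rangle_x$, as in \cite{Cardoso}. Here the bracket is the average conditional on the state. His theorem states that, if (\ref{indep}) holds and the eigenvalues of $D$ are distinct, then one of the $2^{N-1}-1$ ways of splitting the eigenvectors into two groups leads to an unmixing function.

The present paper uses only the local second-order correlation
\begin{equation}
C(x)=\big\langle(\dot x-\langle\dot x\rangle_x)(\dot x-\langle\dot x\rangle_x)^T\big\rangle_x .
\end{equation}
Throughout, $C$ is known exactly, smooth and positive definite, and coordinate changes are $C^\infty$ diffeomorphisms. We call $s=f(x)$ a \emph{weak separation} if
\begin{equation}\label{weak}
C_S=Df\,C\,Df^T=\mathrm{diag}\big(C_1(s),\dots,C_k(s)\big),
\end{equation}
where $C_a$ has size $N_a\times N_a$. Every block may depend on the \emph{whole} state. This criterion has two advantages over (\ref{indep}), which implies it.
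\begin{enumerate}
\item It places no condition on the distribution of states or on the mean velocity. Each subsystem may drive the others and modulate their fluctuations.
\item It involves no higher-order statistics. This matters in thermal equilibrium, where velocities are Gaussian and $D=(N+2)I$ is completely degenerate.
\end{enumerate}

Equation (\ref{weak}) imposes $\sum_{a<b}N_aN_b$ conditions on $N$ unknown functions. We call a type \emph{overdetermined} if
\begin{equation}\label{over}
\sum_{a<b}N_aN_b>N .
\end{equation}
For $k=2$ this says $(N_1-1)(N_2-1)>1$. For $k\ge3$ the left side is at least $2N-3$. Hence the only types with $k\ge2$ that are not overdetermined are $(1,n)$, $(2,2)$ and $(1,1,1)$.

The main result, Theorem~\ref{main}, is that a generic weak separation of overdetermined type is unique and can be constructed from $C$ without knowing the type. Theorem~\ref{sharp} shows that this fails for every other type. Proposition~\ref{fourth} adds that Levin's fourth-order argument also survives interaction. Taken together, these results give the conclusion of \cite{Levin17} for a strictly larger class of systems.

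This work differs from earlier work on nonlinear BSS as follows.
\begin{enumerate}
\item The identifiability theorems of \cite{HM,Halva,SO}, the method of \cite{Levin10}, and the local covariance method of \cite{SC} assume independent sources.
\item Yao, Chen and Zhang \cite{Yao} identify dependent one-dimensional sources in discrete time. They require the transition density over a finite step to factorize. In general this fails for a sampled system that interacts continuously.
\item Wang et al.\ \cite{Wang} identify interacting one-dimensional sources in continuous time, using two regimes with different constant diagonal noise covariances. Here the covariance depends on the state, one regime suffices, and the subsystems may be multidimensional.
\end{enumerate}

Two lines of work are especially close. First, the idea of using $g=C^{-1}$ as a Riemannian metric, and its curvature for BSS, is due to Levin \cite{Levin08}. There, independence makes $g$ a product metric, so that the subsystem directions are preserved by parallel transport. This property is lost under (\ref{weak}). Second, geometers have studied the \emph{existence} of coordinates satisfying (\ref{weak}). They exist locally for type $(1,1,1)$ \cite{DY} and, for analytic metrics, for type $(2,2)$ \cite{GV}. There are obstructions to full diagonalization when $N\ge4$ \cite{Tod,GM}. BSS raises the question of \emph{uniqueness} among metrics for which such coordinates exist, and I know of no earlier classification of this kind. It does not follow from counting equations, because a competing separation may share most of its coordinates with the true one and so satisfy most of the equations automatically.

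Section~\ref{method} gives the method and the proofs. Section~\ref{examples} applies it to several families of systems, and the last section discusses its scope.

\section{Method}\label{method}

Subsection~\ref{scalar} treats a special case in which the procedure is particularly simple. Subsection~\ref{general} treats every overdetermined type, and Subsection~\ref{exceptional} treats the remaining types.

We use the following facts about semialgebraic sets \cite{BCR}. Such a set is a finite union of smooth manifolds. Its projections and its closure are semialgebraic and have no larger dimension. Its dimension is at most that of a projection plus the largest dimension of a fibre. If its codimension is positive, it lies in the zero set of a nonzero polynomial.

\subsection{Systems having six or more one-dimensional subsystems}\label{scalar}

Suppose that the type is $(1,\dots,1)$ and that $N\ge6$.

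\medskip\noindent\textit{1. The curvature tensor $R$ of $g=C^{-1}$ is computed from $C$ and its first two derivatives.}

\medskip\noindent\textit{2. At each point, a $g$-orthonormal frame $V_1,\dots,V_N$ is found that satisfies}
\begin{equation}\label{contrast}
\sum_{i,j,p,q\ \mathrm{distinct}}R(V_i,V_j,V_p,V_q)^2=0 .
\end{equation}
Where the solution is unique up to order and signs, let $T_a(x)$ be the line spanned by $V_a$. These lines are extended to the other points by continuity and labelled continuously.

\medskip\noindent\textit{3. The subspaces $T_a$ are integrated to give one mapping, $u(x)$.}\\
This step is taken from \cite{Levin17}. Fix a point $x_0$. Let $X_a$ be the set reached from $x_0$ along curves tangent to $T_a$. Let $Y_a(x)$ be the set reached from $x$ along curves tangent to $\bigoplus_{b\ne a}T_b$. Define $u_{(a)}(x)$ to be the point where $Y_a(x)$ meets $X_a$.

Suppose that each $T_a$ is the \emph{source subspace}, along which only $s_{(a)}$ varies, and that the range of $s$ is a product of connected open sets. Then $X_a$ is a copy of the $a$th factor and $Y_a(x)$ is a level set of $s_{(a)}$. They meet exactly once, and $u_{(a)}$ is a diffeomorphic function of $s_{(a)}$. If the range is not a product, the same holds in a product neighborhood of each point. This argument applies to subsystems of any dimension.

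\medskip\noindent\textit{4. The time series $u[x(t)]$ is formed, and (\ref{weak}) is checked for it.}

\medskip\noindent\textit{5. If the check succeeds, $u$ is a weak separation. For generic sources it does succeed, and $u$ recovers the sources.}\\
The second assertion follows from the next theorem. Let $\mathcal W$ be the space of algebraic curvature tensors on $\R^N$ whose components with four distinct indices vanish. The \emph{source frame} consists of the normalized vectors $\partial/\partial s_i$.

\begin{theorem}\label{curv}
Let $N\ge6$. In the source frame, $R$ belongs to $\mathcal W$. There is a nonzero polynomial $\Pi$ on $\mathcal W$ such that, wherever $\Pi(R)\ne0$, the source frame is the only solution of (\ref{contrast}) up to order and signs. Moreover, take any diagonal $C_S$ and multiply its entries by $e^{Q_i(s)}$. For almost all polynomials $Q_1,\dots,Q_N$ of degree at most two, $\Pi(R)\ne0$ on an open set of full measure.
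\end{theorem}

\begin{proof}
In any coordinates,
\[
\begin{split}
R_{ijpq}={}&\tfrac12(\partial_j\partial_pg_{iq}+\partial_i\partial_qg_{jp}-\partial_i\partial_pg_{jq}-\partial_j\partial_qg_{ip})\\
&+\sum_{m,n}g_{mn}(\Gamma^m_{jp}\Gamma^n_{iq}-\Gamma^m_{jq}\Gamma^n_{ip}).
\end{split}
\]
For diagonal $g$, the Christoffel symbols with three distinct indices vanish. This gives the classical fact that $R\in\mathcal W$. For symmetric matrices $h,P$, put
\[
(h*P)_{ijpq}=h_{ip}P_{jq}+h_{jq}P_{ip}-h_{iq}P_{jp}-h_{jp}P_{iq},
\]
and write $S_{ij}=e_ie_j^T+e_je_i^T$. The tensors $h*P$ with $h$ diagonal lie in $\mathcal W$. They span it, because for $j,q\ne i$ the only nonzero component of $e_ie_i^T*S_{jq}$, up to symmetry, is the one indexed by $ijiq$.

Let the columns of an orthogonal matrix $O$ be a competing frame. Let $\mathcal H$ be the space of off-diagonal parts of the matrices $O^ThO$ with $h$ diagonal, and let $d=\dim\mathcal H$. We compare the dimension of the set of such frames with the number of conditions each imposes on $R$.

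\emph{Counting frames.} The matrix $O^ThO$ equals a diagonal matrix $h'$ exactly when $h_{ii}=h'_{jj}$ for every nonzero $O_{ij}$. So $N-d$ is the number of components of the bipartite graph of nonzero entries of $O$. After its rows and columns are permuted, $O$ is therefore block diagonal, with orthogonal blocks of sizes $m_i$ satisfying $\sum(m_i-1)=d$. Thus $d\le N-1$, and $d=0$ only for signed permutations. The matrices with a given $d$ form a set of dimension at most $\max\sum\binom{m_i}2\le\binom{d+1}2$.

\emph{Counting conditions.} Let $\pi$ extract the components with four distinct indices. The number $\lambda$ of independent linear conditions that (\ref{contrast}) imposes on $R\in\mathcal W$ is the dimension of the span of all $\pi(H*P)$ with $H\in\mathcal H$. This dimension is unchanged if $\mathcal H$ is replaced by $\Lambda\mathcal H\Lambda$, where $\Lambda=\mathrm{diag}(t^{2^1},\dots,t^{2^N})$ and $t\neq0$. The exponents $2^i+2^j$ are distinct for distinct pairs. Hence, as $t\to0$, a rescaled echelon basis of $\Lambda\mathcal H\Lambda$ converges to $d$ distinct matrices $S_{ij}$. Regard their index pairs as the edges of a graph $G$. Rank cannot increase in a limit, so it suffices to bound the dimension for these matrices.

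A set $\{i,j,p,q\}$ can be split into two pairs in three ways. The three corresponding tensors, such as $S_{ij}*S_{pq}$, are supported on that index set. Their components $(ijpq,\,ipjq)$ are $(0,1)$, $(1,0)$ and $(-1,-1)$, so any two of them are independent. Counting the splittings in which at least one pair is an edge of $G$ gives
\[
\lambda\ge\frac23\left[d\binom{N-2}2-\delta\right],
\]
where $\delta\le\binom d2$ is the number of pairs of disjoint edges of $G$. Therefore $\lambda>\binom{d+1}2$ whenever $d\ge1$ and $2(N-2)(N-3)>5d+1$. This covers every case except $N=6$, $d=5$. In that case at least $\sum_v(\deg v-1)=4$ pairs of edges are adjacent. So $\delta\le6$ and $\lambda\ge16>\binom62$.

It follows that the pairs $(O,R)$ satisfying (\ref{contrast}) with $d\ge1$ form a semialgebraic set of dimension less than $\dim\mathcal W$. Take $\Pi$ to vanish on its projection to $\mathcal W$.

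Finally, the source-frame components of $R$ are analytic functions of the second-order Taylor coefficients of $\log C_S$. Every element of $\mathcal W$ occurs, since $C_{Sii}=\exp(s^TP_is)$ gives $R(0)=\sum_ie_ie_i^T*P_i$. So, for each fixed $s$, $\Pi(R(s))$ is a nonzero analytic function of the coefficients of the $Q_i$. Its zero set is null, and Fubini's theorem completes the proof. \qed
\end{proof}

\subsection{Systems having subsystems of any dimensions}\label{general}

Now let the type be arbitrary and unknown. Fix an integer $r\ge N^2$. The procedure uses an integer $r^*\ge r$ that depends only on $N$ and $r$ and is defined in (\ref{rstar}). An equation holds \emph{through order $m$} at a point if its two sides have the same Taylor polynomial of degree $m$ there.

\medskip\noindent\textit{1. The derivatives of $C$ up to order $r^*$ are computed.}

\medskip\noindent\textit{2. At each point $x$, a finite system of quadratic equations is solved to obtain subspaces $T_a(x)$.}\\
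For each overdetermined type, look for a polynomial map $u$ of degree at most $r^*+1$, with $Du(x)$ invertible, such that
\begin{equation}\label{eqs}
(Du\,C\,Du^T)_{ij}=0\qquad\text{for $i,j$ in different groups}
\end{equation}
holds through order $r^*$ at $x$. These are quadratic equations in the coefficients of $u$. Choose a solution with the largest number of groups. Let $T_a(x)$ be the preimage under $Du(x)$ of the coordinate subspace of its $a$th group.

\medskip\noindent\textit{3. The $T_a$ are labelled continuously and integrated to give one mapping, as in Subsection~\ref{scalar}.}

\medskip\noindent\textit{4. The measurements are transformed by this mapping, and (\ref{weak}) is checked.}

\medskip\noindent\textit{5. For generic sources of overdetermined type, the mapping is an unmixing function, and it is essentially the only one.}\\
To state this precisely, fix the true type. Let $Z_r$ be the space of polynomials on $\R^N$ of degree at most $r$ whose values are symmetric block-diagonal matrices of that type. Put $J_r=\binom{N+r}N$. An invertible Jacobian $A=\partial u/\partial s$ is a \emph{regrouping} if it maps each source subspace into the coordinate subspace of a single group of $u$.

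\begin{theorem}[Main theorem]\label{main}
There is a closed semialgebraic set $B_r\subset Z_r$ with
\begin{equation}\label{codim}
\operatorname{codim}B_r\ge N+J_r\Big(1-\frac{N^2}{r+1}\Big)>N
\end{equation}
and with the following properties. Call $C_S$ \emph{regular} if its Taylor polynomial of degree $r$ lies outside $B_r$ at every point.
\begin{enumerate}
\item[(a)] If $C_S$ is regular, every weak separation of overdetermined type, on any open set, has a regrouping as its Jacobian at every point.
\item[(b)] If in addition the true type is overdetermined, step 2 returns exactly the source subspaces at every point. Thus it determines $k$ and the $N_a$, and step 3 recovers the $s_{(a)}$ up to order and subsystem-wise diffeomorphisms. The recovery is global if the range of $s$ is a product, and local otherwise.
\item[(c)] For every smooth positive definite block-diagonal $C_S$, the field $\exp(\log C_S+Q)$ is regular for Lebesgue-almost every $Q\in Z_r$. Regularity on a compact set persists under block-diagonal perturbations that are small in the $C^r$ norm.
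\end{enumerate}
If only types with at least four groups are tried, $r^*$ may be replaced by $r$.
\end{theorem}

The bound (\ref{codim}) tends to infinity with $r$. In this sense, failure of uniqueness has infinite codimension. The rest of this subsection proves the theorem. The idea is that a competitor which is not a regrouping must satisfy $N+1$ independent equations, while it has only $N$ functions at its disposal.

\medskip
The left sides of (\ref{eqs}) are scalars, so we may work in the $s$ coordinate system. Fix a competing overdetermined type with $l$ groups. Let $G$ now be the graph on $\{1,\dots,N\}$ joining indices in different competing groups. Then (\ref{eqs}) reads $(AC_SA^T)_{ij}=0$ on the edges of $G$. We also consider the \emph{augmented} systems obtained by adding one equation $A_{pq}=0$.

Vary $u$ by $w$ and $C_S$ by a symmetric block-diagonal matrix $h$. Freeze the coefficients at a point and replace $\partial/\partial s$ by $\xi\in\R^N$. This gives the \emph{symbol} of the system:
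\begin{equation}\label{symbol}
(w,h)\longmapsto\big(w_i\eta_j+w_j\eta_i+(AhA^T)_{ij}\big)_{ij\in G},\qquad\eta=AC_S\xi .
\end{equation}
The symbol of an augmented system has the extra component $w_p\xi_q$.

\begin{lemma}\label{rank}
Let $A$ be invertible and $C_S$ positive definite. For generic $\xi$:
\begin{enumerate}
\item[(i)] if $A$ is not a regrouping, every augmented symbol has rank at least $N+1$, and so does (\ref{symbol}) when $l\ge4$;
\item[(ii)] if $A$ has no zero entry, (\ref{symbol}) has rank at least $N+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\eta$ is generic along with $\xi$. Write $w_i=\eta_it_i$, so that the $w$ part of (\ref{symbol}) is
\[
(\sigma w)_{ij}=\eta_i\eta_j(t_i+t_j).
\]
The graph $G$ is connected. If $l\ge3$ it contains a triangle, and $\sigma$ is injective. If $l=2$, the kernel of $\sigma$ is spanned by the vector with $t_i=1$ on one group and $t_i=-1$ on the other.

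On a four-cycle $i,j,m,n$ of $G$, every array $H$ in the image of $\sigma$ satisfies
\[
\frac{H_{ij}}{\eta_i\eta_j}-\frac{H_{jm}}{\eta_j\eta_m}+\frac{H_{mn}}{\eta_m\eta_n}-\frac{H_{ni}}{\eta_n\eta_i}=0 .
\]
The four monomials are distinct. So a fixed $H$ with a nonzero entry on some four-cycle lies outside the image for generic $\eta$.

Consider which edges $ij$ lie on a four-cycle. If $l\ge4$, complete the edge with vertices from two other groups. If $l=2$, use a second vertex from each group, which exists by (\ref{over}). If $l=3$ and the group of $i$ or of $j$ has a second vertex, use that vertex and one from the third group. The only remaining edge is the one joining the two singletons of type $(1,1,n)$, $n\ge2$. Call it the special edge.

(i) Take $h=vv^T$ with $v$ in a source subspace. If $AhA^T$ vanished on $G$ for all such $v$, each $Av$ would be supported in one competing group. A vector space is not a finite union of proper subspaces, so $A$ would be a regrouping. Hence some $h$ gives a nonzero edge array $H$.

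Consider the map $(w,\phi)\mapsto\sigma w+\phi H$ on $\R^{N+1}$. If $H$ has a nonzero entry on a four-cycle, the kernel is $\ker\sigma\times\{0\}$. This settles the claim about $l\ge4$. Otherwise $H$ is supported on the special edge, say $12$. A kernel vector then has $t_1=t_2=-t_j$ for all $j\ge3$, and $\phi$ is determined by $t$. In every case, a nonzero kernel vector has all $w_i\ne0$. Adding the component $w_p\xi_q$ therefore makes the map injective.

(ii) Taking $h=e_je_j^T$ gives $AhA^T=aa^T$, where $a$ is the $j$th column of $A$. All entries of this matrix are nonzero. If $l\ge3$, its edge array lies outside the $N$-dimensional image of $\sigma$, as required.

If $l=2$, the groups have sizes $m\ge2$ and $n\ge3$. Write vectors as $a=(a',a'')$ accordingly, and identify edge arrays with $\R^m\otimes\R^n$. The image of $\sigma$ has dimension $N-1$, and the quotient by it is $(\R^m/\R\eta')\otimes(\R^n/\R\eta'')$. Since $A$ is invertible, it has columns $a,b$ with $a'',b''$ independent. For generic $\eta$, these remain independent modulo $\eta''$, while $a',b'$ remain nonzero modulo $\eta'$. So $a'\otimes a''$ and $b'\otimes b''$ are independent in the quotient, and the rank is at least $N+1$. \qed
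\end{proof}

Let $\mathcal X$ be the space of pairs $(c,u)$, where $c\in Z_r$ and $u$ is a polynomial map of degree at most $r+1$ with $u(0)=0$. Call a pair \emph{bad} if, for some overdetermined competing type, it satisfies (\ref{eqs}) or an augmented system through order $r$ at $0$, and the symbol of that system at $0$ has rank at least $N+1$ for some $\xi$. Define $B_r$ to be the closure of the projection of the bad pairs to $Z_r$. It is semialgebraic.

\begin{lemma}\label{count}
The set $B_r$ satisfies (\ref{codim}).
\end{lemma}

\begin{proof}
There are finitely many systems, so fix one of them and a bad pair for it. Choose $N+1$ equations and $N+1$ components of $(w,h)$ for which the submatrix $M(\xi)$ of the symbol has determinant $\Delta(\xi)\not\equiv0$. The columns belonging to $w$ are linear in $\xi$, and those belonging to $h$ are constant. So $\Delta$ is homogeneous of degree $m$, the number of chosen $w$ columns.

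The chosen equations have $(N+1)J_r$ Taylor coefficients of degree at most $r$. We claim that, as functions on $\mathcal X$, these have independent differentials at the pair. Let $0\le d\le r$, and take a variation in the chosen components with $w$ homogeneous of degree $d+1$ and $h$ homogeneous of degree $d$. To first order it changes the equations by $M(\partial)(w,h)$, which has degree $d$, plus terms of higher degree. The differential is thus block triangular. It suffices to show that $M(\partial)(w,h)$ can equal any vector $y$ of homogeneous polynomials of degree $d$.

The operator $\Delta(\partial)$ maps the homogeneous polynomials of degree $d+m$ onto those of degree $d$. Indeed, for the inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$, its adjoint is multiplication by $\Delta$, which is injective. Solve $\Delta(\partial)\psi=y$ componentwise and put $(w,h)=\operatorname{adj}M(\partial)\,\psi$. The rows of the adjugate belonging to $w$ have degree $m-1$, and the others have degree $m$. So this variation has the required degrees, and $M(\partial)(w,h)=y$. This proves the claim.

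By the implicit function theorem, the bad pairs for this system lie locally in a manifold of codimension $(N+1)J_r$. Since $\dim\mathcal X=\dim Z_r+N(J_{r+1}-1)$,
\[
\operatorname{codim}B_r\ge(N+1)J_r-N(J_{r+1}-1).
\]
Substituting $J_{r+1}=J_r\big(1+N/(r+1)\big)$ gives (\ref{codim}). \qed
\end{proof}

It remains to handle competitors whose symbol has rank at most $N$, which can occur when $l\le3$. We use H\"ormander's form of the \L{}ojasiewicz inequality \cite{Hormander}: if a real polynomial map $F$ has a zero, there is an integer $\nu\ge1$ such that
\[
\operatorname{dist}(z,F^{-1}(0))^\nu\le K|F(z)|
\]
on every bounded set. The constant $K$ depends on the set, but $\nu$ does not. Apply this to the map $F$ on $\mathcal X$ that lists the Taylor coefficients of (\ref{eqs}) of degree at most $r$. Take the largest $\nu$ over the finitely many true and competing types, and put
\begin{equation}\label{rstar}
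r^*=r+\nu(N^2r+1).
\end{equation}

\begin{lemma}\label{formal}
Let $C_S$ be regular. Suppose that a smooth map $u$ satisfies (\ref{eqs}) through order $r^*$ at $s_0$, for an overdetermined type, and that $Du(s_0)$ is invertible. Then $Du(s_0)$ is a regrouping. If $l\ge4$, order $r$ suffices.
\end{lemma}

\begin{proof}
Let $z(s)\in\mathcal X$ consist of the Taylor polynomials at $s$ of $C_S$ and of $u-u(s)$. By regularity, $z(s_0)$ is not bad. For $l\ge4$ the conclusion follows at once from Lemma~\ref{rank}(i).

In general, $|F(z(s))|=O(|s-s_0|^{r^*-r})$. So there are zeros $z'(s)$ of $F$ with
\[
|z'(s)-z(s)|=O(|s-s_0|^{N^2r+1}).
\]
For $s$ near $s_0$, the first member of $z'(s)$ is positive definite at $0$ and lies outside the closed set $B_r$. The second member has an invertible Jacobian at $0$. By Lemma~\ref{rank}(ii), this Jacobian has a zero entry. Hence
\[
\prod_{p,q=1}^N\frac{\partial u_p}{\partial s_q}(s)=O(|s-s_0|^{N^2r+1}).
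\]
Orders of vanishing add under multiplication, so one of the $N^2$ factors vanishes through order $r$ at $s_0$. Thus $z(s_0)$ satisfies an augmented system through order $r$. Since it is not bad, Lemma~\ref{rank}(i) shows that $Du(s_0)$ is a regrouping. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Lemma~\ref{count} gives (\ref{codim}), and Lemma~\ref{formal} gives (a) and the last sentence of the theorem.

For (b), the Taylor polynomial of the true unmixing function is a solution in step 2 with $k$ groups. By Lemma~\ref{formal}, the Jacobian of any solution with respect to $s$ is a regrouping. Because it is invertible, each competing subspace is a sum of one or more source subspaces. Hence $l\le k$, with equality only if the two families of subspaces coincide. Step 3 was justified in Subsection~\ref{scalar}.

For (c), the matrix logarithm induces a diffeomorphism from the set of $c\in Z_r$ with $c(0)$ positive definite onto $Z_r$. So $Q$ is a smooth function of a point $s$ and of the Taylor polynomial $c$ of $\exp(\log C_S+Q)$ at $s$. The pairs $(s,c)$ with $c\in B_r$ form a finite union of manifolds of dimension at most $N+\dim B_r<\dim Z_r$. Their image in $Z_r$ has measure zero. Persistence holds because $B_r$ is closed. \qed
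\end{proof}

\subsection{Systems of the remaining types}\label{exceptional}

No choice of generic hypothesis extends the local uniqueness in Theorem~\ref{main} to the other types. The existence of the coordinates below is known \cite{DY,GV}. We give short proofs because their directions at a point must be prescribed.

\begin{theorem}\label{sharp}
Let $C$ be real analytic, and let the type be $(1,n)$, $(1,1,1)$ or $(2,2)$. Every $g$-orthogonal decomposition of that type of the tangent space at a point is the family of source subspaces of some weak separation near the point.
\end{theorem}

\begin{proof}
\emph{Type $(1,n)$.} Choose $u_1$ so that $C\nabla u_1$ spans the prescribed line at the point. Complete it with $n$ independent first integrals of this vector field. These functions are local coordinates because $\nabla u_1^TC\nabla u_1>0$, and they satisfy (\ref{eqs}).

\emph{Type $(1,1,1)$.} Choose affine coordinates along the prescribed lines, with $C(0)=I$. Impose $u=x$ on the plane $x_1+x_2+x_3=0$. The three equations (\ref{eqs}) hold at $0$ when $Du=I$. Their derivative with respect to the normal derivative of $u$ is proportional to $w\mapsto(w_i+w_j)_{i<j}$, which is invertible. The analytic implicit function theorem and the Cauchy--Kovalevskaya theorem give a solution with $Du(0)=I$.

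\emph{Type $(2,2)$.} This is a shortened form of the argument in \cite{GV}. We use Cartan's test with the Cartan--K\"ahler theorem \cite[Ch.~III]{BCG}. Let $E_0\subset\dots\subset E_4$ be a flag of integral elements of an analytic differential ideal generated in positive degrees, and let $c_j$ be the codimension of the polar space of $E_j$. If the integral $4$-planes near $E_4$ form a manifold of codimension $c_0+\dots+c_3$ among all $4$-planes, then $E_4$ is tangent to an integral manifold.

On the orthonormal frame bundle, take the canonical forms $\theta_i$ and the connection forms $\omega_{ij}=-\omega_{ji}$, with $d\theta_i=-\sum_j\omega_{ij}\theta_j$. Products are wedge products. Let $a\in\{1,2\}$ and $\alpha\in\{3,4\}$. The form
\[
\Theta=\sum_{a,\alpha}\omega_{a\alpha}\theta_a\theta_\alpha
\]
descends to the eight-dimensional bundle of orthogonal decompositions of type $(2,2)$. On a section, its four components are, up to sign, $d\theta_\alpha(e_1,e_2)$ and $d\theta_a(e_3,e_4)$. By the Frobenius theorem, a section on which $\Theta$ vanishes gives a weak separation. The structure equations yield
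\[
d\Theta=\kappa\,\theta_1\theta_2\theta_3\theta_4+\sum_a\Big(\sum_\alpha\omega_{a\alpha}\theta_\alpha\Big)^2+\sum_\alpha\Big(\sum_a\omega_{a\alpha}\theta_a\Big)^2,
\]
where the function $\kappa$ comes from the curvature. At the prescribed decomposition, define $E_4$ by
\[
\omega_{13}=t\theta_1,\qquad\omega_{14}=\theta_2,\qquad\omega_{23}=0,\qquad\omega_{24}=\theta_1 .
\]
On this plane $\Theta=0$ and $d\Theta=(\kappa-2t)\theta_1\theta_2\theta_3\theta_4$, so take $t=\kappa/2$. Nearby integral planes are defined by four independent linear equations from $\Theta$ and one equation from $d\Theta$. Varying $t$ changes only the last, so they form a manifold of codimension five.

Let $E_3\subset E_4$ be given by $\theta_1+\theta_3=0$, and $E_2$ by $\theta_1=\theta_3=0$. Then $c_0=c_1=0$ and $c_2=1$. Suppose that a vertical vector $z$, with $z_{a\alpha}=\omega_{a\alpha}(z)$, lies in the polar space of $E_3$. Then $\iota_z\Theta=\sum z_{a\alpha}\theta_a\theta_\alpha$ vanishes on $E_3$, so only $z_{13}$ can be nonzero. Also $\iota_zd\Theta=2z_{13}\theta_3\theta_2\theta_4$ vanishes on $E_3$, so $z=0$. The polar space is therefore $E_4$, and $c_3=4$. The sum of the $c_j$ is five, and the required section exists. \qed
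\end{proof}

If the velocities are Gaussian, the groups of velocities are conditionally independent in every one of these separations. Higher-order local correlations then cannot choose among them. For non-Gaussian velocities they can help, whatever the type.

\begin{proposition}\label{fourth}
Suppose that the $\dot s_{(a)}$ are independent conditionally on $s$, with finite fourth moments. Suppose also that $D(x)$ has distinct eigenvalues and continuously labelled eigenvectors, as in \cite{Levin17}. Then one grouping of the eigenvectors gives the source subspaces, and step 3 turns that grouping into an unmixing function.
\end{proposition}

\begin{proof}
The argument is Levin's; it needs only conditional independence. Different whitenings, in any coordinates, differ by orthogonal matrices, so the eigenvectors define intrinsic directions. Whiten each $\dot s_{(a)}$ separately. If $i$ and $j$ lie in different groups, each term of $D_{ij}=\sum_m\langle z_m^2z_iz_j\rangle_s$ contains a centered factor independent of the rest, and so vanishes. Hence $D$ is block diagonal, and each eigenvector lies in one source subspace. The grouping is constant by continuity and connectedness. \qed
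\end{proof}

\section{Examples}\label{examples}

In each example the state is observed through an arbitrary smooth diffeomorphism.
\begin{enumerate}
\item \emph{Thermal equilibrium.} Let the energy be $\frac12\sum_a\dot s_{(a)}^T\mu_a(s)\dot s_{(a)}+U(s)$, where $U$ is any confining interaction potential. At inverse temperature $\beta$, the local velocity distribution is Gaussian, with $C_a=(\beta\mu_a)^{-1}$. In general (\ref{indep}) fails, and $D$ is always degenerate. Nevertheless, for generic mass matrices $\mu_a(s)$ of any overdetermined type, Theorem~\ref{main} recovers the subsystems. The smallest such types are $(1,1,1,1)$ and $(1,1,2)$, and the smallest with two subsystems is $(2,3)$.

\item \emph{Coupled diffusions.} Let $ds_{(a)}=b_a(s)\,dt+\sigma_a(s)\,dW_a$, with independent Brownian motions $W_a$ and invertible $\sigma_a$. Velocities do not exist. However, by It\^o's formula, the rate of quadratic variation transforms like $C$, and its blocks are $\sigma_a\sigma_a^T$. Theorems~\ref{curv}--\ref{sharp} use nothing else. So a single regime generically identifies subsystems of overdetermined type, whatever the drift.

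\item \emph{Mutually modulated variances.} Let $N\ge6$ and $C_{Sii}=\exp(s^TP_is)$ on $\R^N$. For almost all symmetric matrices $P_i$, the proof of Theorem~\ref{curv} gives $\Pi(R(0))\ne0$. By analyticity, $\Pi(R)\ne0$ on a dense open set. The procedure of Subsection~\ref{scalar} therefore recovers all the sources globally.
\end{enumerate}

\section{Conclusion}

Interacting subsystems can be recovered from a nonlinear mixture by using only the local covariance of its velocity. For generic systems, the separation is locally unique exactly when (\ref{over}) holds. A single constructed mapping then replaces the list of candidates in \cite{Levin17}.

A few remarks clarify the scope of this result.
\begin{enumerate}
\item Genericity cannot be dropped. A constant diagonal $C_S$ has many weak separations, obtained by rescaling and rotating. Independent one-dimensional sources reduce to this case by componentwise transformations. Their separation needs further information, such as that used in Proposition~\ref{fourth}.

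\item Theorem~\ref{main}(a) holds on every open set and uses no boundary information. Theorem~\ref{sharp} shows sharpness in the same local sense. It leaves open whether assumptions on the shape of the state space can restore uniqueness for the remaining types.

\item Equations (\ref{eqs}) are unchanged when $C$ is multiplied by a smooth positive function. The method of Subsection~\ref{general} is therefore unaffected by a clock whose rate depends on the state in an unknown way.

\item The equations of step 2 are finite and algebraic, but no claim is made about computational cost or sample size. The order $N^2$ is probably far from optimal, and $r^*$ has not been computed explicitly. The order two in Theorem~\ref{curv} is the least possible, because every metric is Euclidean through first order in normal coordinates.
\end{enumerate}

\end{document}
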